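\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{\bf Unsupervised and Supervised Knowledge Transfer Are Equivalent at an Exact Exchange Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a small unlabeled cohort reveals about clinical concepts when external knowledge is available. The cohort follows a Gaussian factor model with weak signals and any number of concepts. The knowledge is an arbitrary random object correlated with the loadings, such as a subspace, several embedding matrices or a graph. We show that $n$ unlabeled patients are worth exactly $nQ^*$ labeled patients, where the matrix $Q^*$ is computed from the learning curve of the supervised problem. In one direction, the cohort and an arbitrarily small labeled fraction can be converted into a labeled sample of that size, on which any supervised method keeps its high-probability guarantees. In the other, no method extracts more, for any question whose answer takes between $\omega(1)$ and $o(n)$ bits. Both ends of this range are sharp. Existing mutual information formulas have errors of order $o(n)$ and say nothing about such questions. Consequences include equal optimal risks for downstream ranking tasks and a sharp threshold for discovering concepts that the knowledge does not cover.
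\end{abstract}

\section{Introduction}

Embeddings learned from electronic health records (EHRs) are used to answer specific questions: which codes are related to a disease, how they rank, and which of them mark a patient subgroup. A rare-disease cohort is usually too small to answer these questions alone. It is therefore natural to bring in concept embeddings, knowledge graphs or language models built on a broader population. We ask how much such sources can contribute, and to which questions.

Formally, we observe $\hat X=UF^\top+Z\in\R^{p\times n}$. The rows of $U\in\R^{p\times r}$ are concept embeddings, the rows of $F\in\R^{n\times r}$ are patient embeddings, and $Z$ is noise. We also hold knowledge $\W$ about $U$. \citet{huang} take $\W$ to be a matrix whose column space partly overlaps that of $U$. Their SENT procedure selects transferable directions by comparison with principal component analysis (PCA), and its error bound is never of larger order than that of PCA.

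That analysis leaves two issues open. First, it uses the knowledge only through a linear span, and it needs PCA to be consistent. Knowledge matters most when PCA fails, and its relation to $U$ need not be linear. Second, the guarantees concern aggregate errors, whereas the uses are local. For example, \citet{huang} evaluate their method by ranking a short list of concepts by relevance to multiple sclerosis. An aggregate error does not determine how well such a list can be ranked.

Both issues are much easier when patients are \emph{labeled}, meaning that $F$ is observed. The problem is then one of estimating a normal mean with side information. We prove that the unlabeled problem is equivalent to the labeled one, whatever form the knowledge takes. Our contributions are the following.

\begin{itemize}
\item \textbf{One exchange rate for all questions.} There is an explicit $r\times r$ matrix $Q^*$ such that $n$ unlabeled patients and $nQ^*$ labeled patients carry the same information, up to $o(h)$, about every function of $U$ with $e^h$ values, for $1\ll h\ll n$ (Theorem~\ref{thm:main}). Sample sizes are matched up to an arbitrarily small labeled fraction. The statement fails for bounded $h$ and for $h\asymp n$.

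\item \textbf{A two-step synthesis of labeled data.} We convert the cohort into a labeled sample of size $nQ^*$ whose joint law with $U$ is contiguous to that of a genuine one (Theorem~\ref{thm:syn}). Any supervised transfer method can then be run unchanged.

\item \textbf{Exact downstream limits.} We obtain equality of optimal risks for sequences of concept-level questions under arbitrary bounded losses, a sharp threshold for concept discovery, and the optimal errors of concept and patient embeddings.
\end{itemize}

The main difficulty is the upper bound on information. We replace unlabeled patients by labeled data one at a time. Because $h$ may grow arbitrarily slowly, each replacement must be accurate to order $1/n$. An exact identity shows that one patient acts as a labeled observation except in $r^2$ data-dependent directions, and we show that those directions contribute a bounded amount in total.

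Section~1.1 discusses earlier work. Section~2 defines the model and the exchange rate, Section~3 gives the synthesis procedure, Section~4 states the results, and Section~5 discusses their scope. All proofs are in the Supplementary Material.

\subsection{Related work}

Transfer of principal subspaces has been analyzed through error rates by \citet{li} and \citet{huang}, and through minimax rates by \citet{ma}. \citet{seong} shrink eigenvectors toward a given subspace, and \citet{tang} model concept embeddings as smooth functions of external ones. Each of these works fixes a form of knowledge and studies an aggregate error.

Limits of the mutual information between a low-rank signal and the data are known for independent rows \citep{lelarge,miolane,behne}, diverging aspect ratios \citep{mw} and generative priors \citep{aubin}. \citet{cmx} treat general priors in proportional dimensions, under smoothness and concentration assumptions. Our variational formula for $Q^*$ is of this type, and we do not regard it as the contribution. We prove the version we need in Proposition~\ref{prop:free}, using the Hamilton--Jacobi viewpoint of \citet{mourrat} and the adaptive path of \citet{bm}. All these formulas have errors of order $o(n)$, which can exceed the whole entropy of the questions studied here.

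The closest idea is the decoupling principle of \citet{gv}: under a product prior, one coordinate of a high-dimensional posterior behaves as if it were observed in Gaussian noise. Theorem~\ref{thm:main} is a decoupling principle for arbitrary priors and arbitrary statistics, in the ``less noisy'' order of \citet{km}. Approximate message passing also produces nearly Gaussian observations \citep{berthier,zhong}, with a dimension-free coupling error for Lipschitz denoisers \citep{reeves}. It reaches a fixed point that can lie strictly below $Q^*$, and it does not bound what other methods can extract.

{\bf Notation.} We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\mathcal O_{p,r}$ for the $p\times r$ matrices with orthonormal columns. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. Constants $c,C$ do not depend on $n$ or $p$. \emph{Every mutual information $I(\cdot\,;\cdot)$ is conditional on $\W$.} Laws $P_n$ are contiguous to $P_n'$ if $P_n'(\mathcal E_n)\to0$ implies $P_n(\mathcal E_n)\to0$.

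\section{Matrix Denoising Model with Arbitrary Knowledge}

\subsection{Model setup}

The columns of $\hat X$ are
\begin{equation}\label{eq:model}
x_j=Uf_j+z_j,\qquad f_j\sim N(0,I_r),\quad z_j\sim N(0,I_p),\qquad 1\le j\le n,
\end{equation}
where all $f_j$ and $z_j$ are independent of each other and of $(U,\W)$. The pair $(U,\W)$ has a known joint law, which may change with $n$ and satisfies $\|U\|\le B$. The rank $r$ and the constant $B$ are fixed, and $p=p_n\ge r$ is arbitrary. The signal eigenvalues are thus $O(n)$, so PCA is inconsistent when $n\le p$. A known noise covariance can be absorbed into $U$ by whitening.

If the $f_j$ are observed, then $\sum_jx_jf_j^\top$ is sufficient. With $S=\sum_jf_jf_j^\top$, it has the law of
\begin{equation}\label{eq:Y}
Y_S=US+\Xi S^{1/2},
\end{equation}
where $\Xi\in\R^{p\times r}$ is standard Gaussian. For any $S\succeq0$ we call $Y_S$ a \emph{labeled sample of size $S$}. Thus $m$ labeled patients correspond to $S\approx mI$.

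The sum of independent samples of sizes $S$ and $S'$ is sufficient for the pair and has size $S+S'$. Hence a labeled sample can also be split into independent pieces, or \emph{thinned} to any smaller size, without knowing $U$. A \emph{seed} is a labeled sample $Y_{\eps nI}$ with $\eps$ small, independent of $\hat X$ given $U$.

A \emph{target of size $h=h_n$} is a function $T$ of $(U,\W)$, and possibly of independent randomness, that takes at most $e^h$ values. For example, a ranking of $L$ given concepts has size $\log L!$.

\subsection{Learning curve and exchange rate}

Let $\Lambda_S$ be the density of $Y_S$ given $\W$, relative to the law of $Y_S$ when $U=0$, evaluated at the observed $Y_S$.

\begin{assumption}[Supervised learning curve]\label{as:psi}
For every $S\succeq0$, $n^{-1}\log\Lambda_{nS}$ converges in probability to a constant $\psi(S)$.
\end{assumption}

This condition involves only labeled data and imposes no independence or smoothness. Where it exists, $2\nabla\psi(S)$ is the limiting Gram matrix of $\E[U\mid\W,Y_{nS}]$. It measures how much of $U$ has been learned.

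For $M\succeq0$ and $0\preceq Q\prec I$, define $q(M)=M(I+M)^{-1}$ and
\[
H(M)=\tfrac12\{\tr M-\log\det(I+M)\},\qquad K(Q)=-\tfrac12\{\tr Q+\log\det(I-Q)\}.
\]
The functions $H$ and $K$ are strictly convex, $\nabla H=q/2$, and
\begin{equation}\label{eq:legendre}
H(M)=\max_{0\preceq Q\prec I}\{\tfrac12\tr(QM)-K(Q)\},\quad\text{attained only at }Q=q(M).
\end{equation}

\begin{assumption}[Unique maximizer]\label{as:unique}
The function $\psi(Q)-K(Q)$ has a unique maximizer $Q^*$ on $\{0\preceq Q\prec I\}$.
\end{assumption}

This excludes models that sit exactly at a discontinuous phase transition. We call $Q^*$ the \emph{exchange rate} and set $M^*=Q^*(I-Q^*)^{-1}$. For smooth $\psi$ we have $M^*=2\nabla\psi(Q^*)$ and $Q^*=q(M^*)$. Better concept embeddings give better patient embeddings, which in turn act as better labels.

\begin{example}[Knowledge subspace]\label{ex:sub}
Let $\W=W\in\mathcal O_{p,d}$, with $d/n\to c_1$ and $(p-d)/n\to c_2$, both in $(0,\infty)$. Let the rows of $W^\top U$ and $W_\perp^\top U$ be independent, with laws $N(0,\Theta_1/d)$ and $N(0,\Theta_2/(p-d))$. Condition on $\|U\|\le B$, where $B^2>\tr(\Theta_1+\Theta_2)$. By the law of large numbers, $\psi(S)=\sum_ic_iH(S^{1/2}\Theta_iS^{1/2}/c_i)$. Mixed alignment in the sense of \citet{huang} arises when $\Theta_1$ and $\Theta_2$ do not commute. For $r=1$, we have $Q^*>0$ exactly when $\Theta_1^2/c_1+\Theta_2^2/c_2>1$, the threshold known for weighted stacking \citep{baharav}.
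\end{example}

\begin{example}[Nonlinear and multiple sources]\label{ex:iid}
Let $u_i$ be row $i$ of $U$, and let $w_i$ collect all external information on concept $i$. Suppose the pairs $(\sqrt p\,u_i,w_i)$ are independent draws from a fixed law with bounded first component, and $p/n\to c\in(0,\infty)$. Then $\psi(S)=c\,\psi_1(S/c)$, where $\psi_1$ is the expected log likelihood ratio for one pair.
\end{example}

\section{Synthesis of Labeled Data}

The procedure has two steps. Step~I converts one block of patients, given a pilot subspace. Step~II chooses the pilots and applies Step~I to each block in turn.

\subsection{Step I: Converting one block}

The coordinates of the patients in the pilot subspace serve as labels. Their noise is independent of the noise outside that subspace. Inside it, we discard the data and insert simulated values.

\begin{algo}[Block conversion]\label{alg:one}
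The inputs are a block $\hat X_0=UF_0^\top+Z_0\in\R^{p\times b}$, a pilot $G\in\mathcal O_{p,r}$, and matrices $\hat A,\hat R\in\R^{r\times r}$.
\begin{enumerate}
\item Set $\xi=\hat X_0^\top G$ and $V=\xi(\xi^\top\xi)^{-1/2}$. Draw a standard Gaussian $\Xi_0\in\R^{r\times r}$.
\item Return $\{(I-GG^\top)\hat X_0V+G(\hat A\hat R+\Xi_0)\}\hat R^\top$, with nominal size $\hat R\hat R^\top$.
\end{enumerate}
\end{algo}

The matrices $\hat A$ and $\hat R$ are guesses of $A=G^\top U$ and $R=F_0^\top V$.

\begin{proposition}[Block conversion]\label{prop:block}
Let $\mathcal H_0$ be a $\sigma$-field that determines $(U,G)$ and is independent of $(F_0,Z_0)$. Let $\mathcal H$ be generated by $\mathcal H_0$, $F_0$ and $G^\top Z_0$, and let $\hat A,\hat R$ be $\mathcal H$-measurable. Then the output equals $(U\hat R+E+\tilde Z)\hat R^\top$, where $\tilde Z\in\R^{p\times r}$ is standard Gaussian and independent of $\mathcal H$, and
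\[
E=(I-GG^\top)U(R-\hat R)+G(\hat A-A)\hat R.
\]
Moreover, $R=\sqrt b\,A^\top(I+AA^\top)^{-1/2}+O_p(1)$ as $b\to\infty$.
\end{proposition}

With exact guesses, the output is an exact labeled sample of size about $b\,q(A^\top A)$. A poor pilot makes this sample smaller but does not bias it.

\subsection{Step II: Converting the cohort}

Each pilot is computed from all the other blocks, some already converted and some not.

\begin{algo}[Cohort conversion]\label{alg:two}
The inputs are $\hat X$, $\W$ and a seed $Y_{\eps nI}$ with $0<\eps<1$. Put $\sigma=\eps/4$, $N=\lceil4/\sigma\rceil$ and $b=\lfloor n/N\rfloor$. Form $N$ blocks of $b$ patients. Give block $i$ two pieces $Y_i',Y_i''$ of the seed, of sizes $\sigma bI$ and $3\sigma bI$. Fix $S^{(i)}$ with $(i/N)Q^*\prec S^{(i)}\prec(i/N)Q^*+\sigma I$ such that $(1-i/N,S^{(i)})$ is regular in the sense of Section~\ref{sec:free}; almost every choice is. For $i=1,\dots,N$:
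\begin{enumerate}
\item Add $\tilde Y_1,\dots,\tilde Y_{i-1}$ and the seed pieces of the later blocks, and thin to size $nS^{(i)}$. Treating this sample as genuine, compute the posterior mean of $U$ given it, $\W$ and the later blocks. Choose $G\in\mathcal O_{p,r}$ whose span contains the columns of this mean.
\item Run Algorithm~\ref{alg:one} on block $i$ with $\hat A=G^\top Y_i'/(\sigma b)$ and $\hat R=\sqrt b\,\hat A^\top(I+\hat A\hat A^\top)^{-1/2}$.
\item Add $Y_i''$ and thin to size $b(Q^*+2\sigma I)$. Call the result $\tilde Y_i$, or set $\tilde Y_i=0$ if the nominal size is too small.
\end{enumerate}
Return $\tilde Y$, the sum of the $\tilde Y_i$ thinned to size $nQ^*$.
\end{algo}

\section{Theoretical Results}

Assumptions~\ref{as:psi} and~\ref{as:unique} hold throughout this section.

\subsection{Equivalence of unlabeled and labeled cohorts}

\begin{theorem}[Exact exchange rate]\label{thm:main}
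Fix $0<\eps<1$, and let $T$ be any target of size $h$ with $1\ll h\ll n$.
\begin{enumerate}
\item[(a)] For some fixed $\sigma>0$,
\[
I(T;\hat X)\le I(T;\hat X,Y_{\sigma nI})\le I\big(T;Y_{n(Q^*+\eps I)}\big)+o(h).
\]
\item[(b)] $I(T;\hat X,Y_{\eps nI})\ge I(T;Y_{nQ^*})-o(h)$.
\item[(c)] If $Q^*\succ0$ and $h\gg\log n$, no seed is needed: $I(T;\hat X)\ge I(T;Y_{(1-\eps)nQ^*})-o(h)$.
\end{enumerate}
\end{theorem}

The rate $Q^*$ does not depend on the target or on its size. Part~(a) limits every method, whether spectral, manifold-based or deep.

\begin{remark}[The range of $h$ is sharp]\label{rem:sharp}
Parts (a) and (b) can both fail for a single bit, and part (a) can fail for $h\asymp n$. Section~\ref{sec:cor} gives the examples.
\end{remark}

Parts (b) and (c) follow from a stronger statement about the joint law with $U$. By \emph{advice} we mean an extra finite-valued input, supplied by someone who sees all variables, including $U$ and $F$. A procedure with $m$ values of advice amounts to a list of $m$ outputs, one of which is the correct one.

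\begin{theorem}[Synthesis]\label{thm:syn}
Fix $\eps,\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For the output of Algorithm~\ref{alg:two}, the law of $(U,\W,\tilde Y)$ is contiguous to that of $(U,\W,Y_{nQ^*})$.
\item[(b)] With advice taking a bounded number of values, the total variation distance between these laws can be made at most $\eta$ for large $n$.
\item[(c)] If $Q^*\succ0$, then (b) holds without a seed for $Y_{(1-\eps)nQ^*}$, with advice taking $n^{O(1)}$ values.
\end{enumerate}
\end{theorem}

By (a), any supervised method that succeeds on $Y_{nQ^*}$ with probability tending to one also does so on $\tilde Y$. Neither the method nor the notion of success needs any regularity.

\subsection{Downstream tasks and embedding estimation}

Let $T=(T_1,\dots,T_L)$ be a target whose components lie in a fixed finite set. For instance, $T_l$ may record which concept in the $l$th pair is closer to the disease, as in a concordance index. The questions are attempted in order, and the correct answer is disclosed after each attempt. Each attempt incurs a loss in $[0,1]$, an arbitrary function of the attempt and the answer. Let $\mathcal R(D)$ be the least expected average loss given $\W$ and data $D$.

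\begin{corollary}[Equal downstream risks]\label{cor:risk}
Suppose $1\ll L\ll n$ and
\begin{equation}\label{eq:cont}
\lim_{\eps\downarrow0}\limsup_nL^{-1}\big\{I(T;Y_{n(Q^*+\eps I)})-I(T;Y_{(1-\eps)nQ^*})\big\}=0.
\end{equation}
Then $\lim_{\sigma\downarrow0}\limsup_n|\mathcal R(\hat X,Y_{\sigma nI})-\mathcal R(Y_{nQ^*})|=0$. If also $Q^*\succ0$ and $L\gg\log n$, then $\mathcal R(\hat X)-\mathcal R(Y_{nQ^*})\to0$.
\end{corollary}

Condition \eqref{eq:cont} says that the labeled problem has no jump exactly at $Q^*$. It holds in Example~\ref{ex:iid} when each question involves a bounded number of prespecified concepts, because each concept then contributes $O(\eps)$.

Next we consider concepts that the knowledge does not cover. Append $p'$ rows to $U$. A uniformly random set $T$ of $k$ of them, independent of $(U,\W)$, have loading $\{2\log(p'/k)/n\}^{1/2}\beta$ for a fixed $\beta\in\R^r$. The other new rows are zero.

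\begin{corollary}[Concept discovery]\label{cor:disc}
Suppose $1\le k\ll p'$ and $k\log(p'/k)\ll n$. If $\beta^\top Q^*\beta>1$, then $T$ can be recovered with $o_p(k)$ errors from the cohort and any seed. If $\beta^\top Q^*\beta<1$, this is impossible from the cohort and a sufficiently small seed.
\end{corollary}

Knowledge about common concepts therefore helps to find disease-specific ones, and it does so only through $Q^*$. Finally, $M^*$ and $Q^*$ give the optimal accuracy of the two embeddings.

\begin{proposition}[Embedding errors]\label{prop:emb}
Without any seed,
\begin{align*}
\E\big\|UU^\top-\E[UU^\top\mid\hat X,\W]\big\|^2&=\E\|UU^\top\|^2-\|M^*\|^2+o(1),\\
n^{-2}\,\E\big\|FF^\top-\E[FF^\top\mid\hat X,\W]\big\|^2&=r-\|Q^*\|^2+o(1).
\end{align*}
\end{proposition}

\section{Conclusion and Discussion}

In model \eqref{eq:model}, unsupervised transfer reduces to supervised transfer. One computes $Q^*$ from the supervised learning curve and then solves a normal means problem of size $nQ^*$. The same matrix measures the accuracy of the patient embeddings. This gives an exact form to the finding of \citet{huang} that knowledge about concepts improves the representation of patients.

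The results are information-theoretic and assume that the law of $(U,\W)$ is known. The pilots are posterior means, and we make no claim about running time; for sparse loadings a computational gap is expected \citep{lelarge}. When $Q^*$ is singular but nonzero, our lower bounds on information need a seed. We have not treated count data, unknown noise covariance, growing rank or signal eigenvalues of larger order than $n$.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{The effect of one patient}

Let $D=D_{k,S}=(\W,x_1,\dots,x_k,Y_S)$. Let $\Lambda_{k,S}$ be the likelihood ratio of these data given $\W$, relative to $U=0$, and put $\Phi(k,S)=\E\log\Lambda_{k,S}$. Write
\[
\mu=\E[U\mid D],\quad M=\mu^\top\mu,\quad \Sigma=\E[(U-\mu)(U-\mu)^\top\mid D],\quad a(k,S)=\E\|\mu\|^2\le B^2.
\]
When $k\le k'$ and $S\preceq S'$, we realize $D_{k,S}$ as part of $D_{k',S'}$ by splitting $Y_{S'}$. By sufficiency this changes no posterior. Thus $\mu$ is a martingale along nested data, and $\E M$ and $a$ are nondecreasing. In particular,
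\begin{equation}\label{eq:tele}
\int_0^\infty\{a(k,S+(s+c)I)-a(k,S+sI)\}\,ds\le cB^2\qquad(c\ge0).
\end{equation}

We use two standard facts about Gaussian observations. Along the path $S+sA$ with $A\succeq0$,
\begin{equation}\label{eq:filter}
d\log\Lambda=\langle\mu,dY\rangle-\tfrac12\tr(AM)\,ds,\qquad dY=\mu A\,ds+d\beta\,A^{1/2},
\end{equation}
where $\beta$ is a Brownian motion in the filtration of the data \citep[Ch.~7]{ls}. Hence $\nabla_S\Phi=\frac12\E M$. Also, the second derivative of $\Phi(k,\cdot)$ in a symmetric direction $A$ is
\begin{equation}\label{eq:hess}
\tfrac12\E\tr\big[\{\mathrm{Cov}(\mathrm{vec}\,U\mid D)(A\otimes I_p)\}^2\big]\ge0,
\end{equation}
so $\Phi(k,\cdot)$ is convex; see the proof of Lemma~2.3 in \citet{cmx}.

Let $P_D$ be the law of a new patient given $D$. Put
\[
\kappa=\KL\{P_D\,\|\,N(0,I+\mu\mu^\top)\},\qquad \Pi=I-(I+\mu\mu^\top)^{-1}.
\]

\begin{lemma}\label{lem:one}
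For every law of $(U,\W)$ with $\|U\|\le B$ and all $k,S$, with $C=C(r,B)$:
\begin{enumerate}
\item[(i)] $\Phi(k+1,S)-\Phi(k,S)=\E\KL\{P_D\,\|\,N(0,I)\}=\E[H(M)+\frac12\tr(\Pi\Sigma)+\kappa]$.
\item[(ii)] Along $D_{k,S+sI}$, $\int_0^\infty\E[\kappa+\|\Sigma\|^2]\,ds\le C$.
\item[(iii)] $\E(\log\Lambda_{k+1,S}-\log\Lambda_{k,S})^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first equality is the chain rule. The log density of $N(0,I+\mu\mu^\top)$ relative to $N(0,I)$ is $\frac12x^\top\Pi x-\frac12\log\det(I+M)$. Under $P_D$, the second moment of $x$ is $I+\mu\mu^\top+\Sigma$. Since $\Pi(I+\mu\mu^\top)=\mu\mu^\top$, the second equality follows.

(ii) The matrix $\Sigma$ is the sum of the $r$ diagonal blocks of $\mathrm{Cov}(\mathrm{vec}\,U\mid D)$. So \eqref{eq:hess} with $A=I$ gives $\E\|\Sigma\|^2\le r\,da/ds$, which integrates to at most $rB^2$.

To bound $\kappa$, reveal the new patient's $f$, and view $Uf+z$ as the value at time one of a Brownian motion with drift $Uf$. Both operations can only increase the divergence. Up to time $\tau$ this process is a labeled sample of size $\tau ff^\top$. Girsanov's theorem gives
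\[
\E\kappa\le\frac12\,\E\int_0^1\|(\mu_{S+\tau ff^\top}-\mu_S)f\|^2d\tau\le\frac12\,\E\big[\|f\|^2\{a(k,S+\|f\|^2I)-a(k,S)\}\big].
\]
By \eqref{eq:tele}, this integrates to at most $\frac12B^2\E\|f\|^4$.

(iii) Let $\ell=\Lambda_{k+1,S}/\Lambda_{k,S}$, which is the density of $P_D$ at the new patient. Then $\E\ell^{-1}=1$. Take $\gamma=1/(2B^2)$. The density of $P_D$ is a mixture of the densities of $N(0,I+UU^\top)$, so Jensen's inequality and a Gaussian integral give $\E\ell^\gamma\le\sup_U\det(I-\gamma U^\top U)^{-1/2}\le2^{r/2}$. Both tails of $\log\ell$ are therefore exponential.
\end{proof}

By (iii) and \eqref{eq:filter}, nested data satisfy
\begin{equation}\label{eq:lip}
\|\log\Lambda_{k',S'}-\log\Lambda_{k,S}\|_{L^2}\le C(1+k'-k+\|S'-S\|).
\end{equation}

\section{First-order behavior of the posterior}\label{sec:free}

For $t\ge0$ and $S\succeq0$, define
\[
\varphi(t,S)=\max_{0\preceq Q\prec I}\{\psi(S+tQ)-tK(Q)\}.
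\]
By \eqref{eq:hess} and \eqref{eq:lip}, $\psi$ is convex and Lipschitz, and hence so is $\varphi(t,\cdot)$. Call $(t,S)$ \emph{regular} if $S\succ0$ and $\varphi(t,\cdot)$ is differentiable at $S$, and then write $m(t,S)=2\nabla_S\varphi(t,S)$. For each $t$, almost every $S$ is regular.

\begin{proposition}\label{prop:free}
Suppose Assumption~\ref{as:psi} holds and $k/n\to t$. Then $n^{-1}\log\Lambda_{k,nS}\to\varphi(t,S)$ in $L^1$. If $(t,S)$ is regular, then at $D_{k,nS}$ both $M$ and $\mu^\top U$ tend to $m(t,S)$, and $\|\Sigma\|$ tends to $0$, in $L^1$.
\end{proposition}

\begin{proof}
In Steps 1 and 2 we suppose that, along a subsequence, $n^{-1}\log\Lambda_{\lfloor nt\rfloor,nS}$ converges in $L^1$ to a deterministic $g(t,S)$ for all $(t,S)$, with $g(0,\cdot)=\psi$. The function $g$ is Lipschitz, and it is convex and nondecreasing in $S$. Step 3 removes the supposition.

\emph{Step 1: the posterior at a point of differentiability.} Let $g(t,\cdot)$ be differentiable at $S\succ0$. By convexity of $\Phi(k,\cdot)$,
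\[
v(\eta):=\limsup_n\{a(k,n(S+\eta I))-a(k,nS)\}\to0\qquad\text{as }\eta\downarrow0.
\]
Fix $0\preceq A\preceq I$, and let a subscript $s\in[0,\eta n]$ refer to $D_{k,nS+sA}$. Then $\E\|\mu_s-\mu_0\|^2\le v(\eta)+o(1)$. The martingale part of \eqref{eq:filter} has variance $O(n)$. Integrating \eqref{eq:filter} and dividing by $\eta n$ gives
\[
\limsup_n\E\Big|\tfrac12\tr(AM_0)-\frac{g(t,S+\eta A)-g(t,S)}{\eta}\Big|\le C\,v(\eta)^{1/2}.
\]
Hence $M_0\to2\nabla g(t,S)$ in $L^1$. Now take $A=I$ and use $\Sigma_0=\E[\Sigma_s+(\mu_s-\mu_0)(\mu_s-\mu_0)^\top\mid D_{k,nS}]$. Averaging over $s$ and applying Lemma~\ref{lem:one}(ii) gives $\limsup_n\E\|\Sigma_0\|\le v(\eta)$. So $\E\|\Sigma_0\|\to0$, and $\E\|\mu_0^\top(U-\mu_0)\|^2\le B^2\E\|\Sigma_0\|\to0$.

\emph{Step 2: $g=\varphi$.} Sum Lemma~\ref{lem:one}(i) over $k$ and integrate over $S$ in a ball. Since $\|\Pi\|\le\sqrt r$, the terms with $\Sigma$ and $\kappa$ vanish by Lemma~\ref{lem:one}(ii). Step 1 and dominated convergence give
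\[
\partial_tg=H(2\nabla g)\qquad\text{almost everywhere.}
\]
By \eqref{eq:legendre}, $\partial_tg\ge\tr(Q\nabla g)-K(Q)$ for each $Q$. Integrating along $\tau\mapsto(\tau,S+(t-\tau)Q)$ for almost every $S$, and using continuity, yields $g\ge\varphi$.

For the reverse bound, mollify $g$ at scale $\eta$ using shifts that point into the domain. The result $g_\eta$ is smooth, and convex and nondecreasing in $S$. The error $e_\eta=\partial_tg_\eta-H(2\nabla g_\eta)$ tends to $0$ locally in $L^1$. Solve
\[
\dot S(\tau)=q\big(2\nabla g_\eta(t-\tau,S(\tau))\big),\qquad S(0)=S.
\]
Equality holds in \eqref{eq:legendre} along this path. Hence, by convexity of $K$,
\[
g_\eta(t,S)=g_\eta(0,S(t))-\int_0^tK(\dot S)\,d\tau+\int_0^te_\eta\,d\tau\le\varphi(t,S)+C\eta+\int_0^t|e_\eta(t-\tau,S(\tau))|\,d\tau.
\]
The divergence of the vector field is four times the trace of the product of the Hessians of $H$ and $g_\eta$, so it is nonnegative. The flow therefore does not decrease volume, and the last term tends to $0$ after integration over $S$ in a ball. Thus $g\le\varphi$.

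\emph{Step 3: concentration.} For $y=(t,S)$, let $\phi_n(y)=n^{-1}\E[\log\Lambda_{\lfloor nt\rfloor,nS}\mid U,\W]$. Apply the Efron--Stein inequality given $(U,\W)$. Use Lemma~\ref{lem:one}(iii) for each patient, and the Gaussian Poincar\'e inequality for $\Xi$, in which $\log\Lambda$ is $O(\sqrt n)$-Lipschitz. This gives
\begin{equation}\label{eq:ES}
\E\{n^{-1}\log\Lambda_{\lfloor nt\rfloor,nS}-\phi_n(y)\}^2=O(1/n).
\end{equation}

Suppose $\phi_n(y_1)$ does not tend to $\varphi(y_1)$ in probability. Extend $y_1$ to a dense sequence $(y_i)$ that includes a dense subset of $\{t=0\}$. Along a suitable subsequence, $(\phi_n(y_i))_i$ converges in law, and the support of the limit contains a point $(g_i)$ with $g_1\ne\varphi(y_1)$. By Assumption~\ref{as:psi}, $g_i=\psi(S)$ when $y_i=(0,S)$. Let $j_n\to\infty$ so slowly that the event
\[
\mathcal E_n=\{|\phi_n(y_i)-g_i|<1/j_n\text{ for all }i\le j_n\}
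\]
has probability at least $n^{-1/4}$.

Condition the law of $(U,\W)$ on $\mathcal E_n$. The new likelihood ratio is $\Lambda'=\Lambda\,\PP(\mathcal E_n\mid D)/\PP(\mathcal E_n\mid\W)$. By Jensen's inequality, the absolute logarithm of each conditional probability has mean at most $-\log\PP(\mathcal E_n)$ given $\mathcal E_n$. With \eqref{eq:ES}, this shows that $n^{-1}\log\Lambda'\to g_i$ in $L^1$ at each $y_i$, under the new law. By \eqref{eq:lip}, the convergence extends to all $(t,S)$. Step 2 then gives $g_1=\varphi(y_1)$, a contradiction.

So $n^{-1}\log\Lambda\to\varphi$ in probability, and in $L^1$ by \eqref{eq:lip}. Step 1 now applies with $g=\varphi$.
\end{proof}

Since $\E M$ is nondecreasing, so is $m(t,\cdot)$.

\begin{lemma}\label{lem:char}
Let $t_1>0$, and let $Q$ attain the maximum in $\varphi(t_1,0)$. Put $M_Q=Q(I-Q)^{-1}$ and $S_t=(t_1-t)Q$. For each $\delta>0$ there are $c_1,C_1>0$ such that, whenever $0\le t\le t_1-\delta$ and $(t,S)$ is regular with $S\succ S_t$:
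\begin{enumerate}
\item[(i)] $m(t,S)\succeq M_Q$;
\item[(ii)] if $S\preceq S_t+\rho I$ with $\rho\le c_1$, then $m(t,S)\preceq M_Q+C_1\rho I$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity of $K$, for every $0\preceq Q'\prec I$,
\begin{equation}\label{eq:touch}
\varphi(t,(t_1-t)Q')\le\varphi(t_1,0)+(t_1-t)K(Q'),\qquad\text{with equality at }Q'=Q.
\end{equation}
Let $M'$ be any limit of $m(t,S')$ along regular $S'\to S_t$. Then $M'\succeq0$, and $M'/2$ is a subgradient of $\varphi(t,\cdot)$ at $S_t$. By \eqref{eq:touch}, $Q$ maximizes $\frac12\tr(M'Q')-K(Q')$, so $M'=M_Q$ by \eqref{eq:legendre}. Monotonicity of $m(t,\cdot)$ gives (i).

We have $\nabla K(Q)=M_Q/2$. The subgradient inequality and a Taylor expansion in \eqref{eq:touch} show that, for $0\preceq A\preceq2c_1I$ with $c_1$ small,
\[
0\le\varphi(t,S_t+A)-\varphi(t,S_t)-\tfrac12\tr(M_QA)\le C\|A\|^2.
\]
Hence $\frac\rho2\tr m(t,S)\le\varphi(t,S+\rho I)-\varphi(t,S)\le\frac\rho2\tr M_Q+C\rho^2$. Together with (i), this gives (ii).
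\end{proof}

The function $K(Q)$ diverges as $\|Q\|_{\rm op}\to1$. So by compactness and Assumption~\ref{as:unique}, every maximizer for $\varphi(t_1,0)$ tends to $Q^*$ as $t_1\to1$.

\section{Proof of Theorem~\ref{thm:main}(a)}

A subscript $T$ denotes a quantity computed with knowledge $(\W,T)$. We have
\begin{equation}\label{eq:ratio}
\log\Lambda_T-\log\Lambda=\log\PP(T\mid D)-\log\PP(T\mid\W).
\end{equation}
The right side has $L^1$ norm at most $2h=o(n)$. So $(\W,T)$ satisfies Assumption~\ref{as:psi} with the same $\psi$, and Proposition~\ref{prop:free} applies to it with the same $\varphi$. Put
\[
J(k,S)=I(T;D_{k,S})=\Phi_T(k,S)-\Phi(k,S),\qquad\Delta=\mu_T-\mu.
\]
Then $\E[\Delta\mid D]=0$ and $\E M_T-\E M=\E\Delta^\top\Delta$.

\emph{Step 1: one unlabeled patient.} We claim that, with $C_0=C_0(r,B)$,
\begin{equation}\label{eq:unlab}
\begin{split}
J(k+1,S)-J(k,S)\le\E\big[&\tfrac12\tr\{q(M_T)\Delta^\top\Delta\}+\kappa_T\\
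&+C_0\big(\|\mu^\top\Delta\|^2+\|\Delta\|^4+\|\Delta\|\,\|\Sigma_T\|\big)\big].
\end{split}
\end{equation}
Subtract the two versions of Lemma~\ref{lem:one}(i) and drop $-\kappa\le0$. Since $\Sigma\succeq\E[\Sigma_T\mid D]$ and $\Pi\succeq0$,
\[
\E[\tr(\Pi_T\Sigma_T)-\tr(\Pi\Sigma)]\le\E\tr\{(\Pi_T-\Pi)\Sigma_T\}\le2B\,\E[\|\Delta\|\,\|\Sigma_T\|].
\]
Write $M_T-M=\Delta^\top\Delta+A_1$, where $A_1=\mu^\top\Delta+\Delta^\top\mu$. By convexity,
\[
H(M_T)-H(M)\le\tfrac12\tr\{q(M_T)(\Delta^\top\Delta+A_1)\}.
\]
Finally, $\E\tr\{q(M)A_1\}=0$ and $\|q(M_T)-q(M)\|\le\|A_1\|+\|\Delta\|^2$. These bounds prove \eqref{eq:unlab}.

\emph{Step 2: one labeled increment.} For $0\preceq Q'\preceq2I$, integrate $\nabla_SJ=\frac12(\E M_T-\E M)$ from $S$ to $S+Q'$. Both expectations are monotone, so
\begin{equation}\label{eq:lab}
J(k,S+Q')-J(k,S)\ge\tfrac12\E\tr(Q'\Delta^\top\Delta)-\{a(k,S+2I)-a(k,S)\}.
\end{equation}

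\emph{Step 3: a second moment bound.} Along $D_s=D_{k,S+sI}$, let $\mathcal V=\int_{s_1}^{s_2}\|\Delta\|^2ds$. By \eqref{eq:filter} and \eqref{eq:ratio},
\[
\tfrac12\mathcal V+\int_{s_1}^{s_2}\langle\Delta,d\beta_T\rangle=\log\frac{\PP(T\mid D_{s_2})}{\PP(T\mid D_{s_1})}\le-\log\PP(T\mid D_{s_1}).
\]
The right side has mean at most $h$, and it exceeds $h+u$ with probability at most $e^{-u}$. The stochastic integral has variance $\E\mathcal V\le2h$. Therefore, for $h\ge1$,
\begin{equation}\label{eq:V}
\|\mathcal V\|_{L^2}\le Ch.
\end{equation}

\emph{Step 4: the interpolation.} Choose $\delta>0$ so small that, with $t_1=1+\delta$, a maximizer $Q$ for $\varphi(t_1,0)$ satisfies $t_1Q\preceq Q^*+(\eps/2)I$. Take $S_t,c_1,C_1$ from Lemma~\ref{lem:char}. Let $\alpha$ be a constant, fixed in Step 5, that depends only on $r$, $B$ and $C_1$. Then choose $\sigma>0$ with $4\sigma e^\alpha\le\min(c_1,\eps)$ and $\alpha\sigma e^\alpha\le1$. Define
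\[
w_k=\sigma n(1+\alpha/n)^{n-k},\qquad\bar J_k=\int_1^2J(k,\,nS_{k/n}+uw_kI)\,du,\qquad0\le k\le n.
\]
By monotonicity, $J(n,\sigma nI)\le\bar J_n$ and $\bar J_0\le J(0,n(Q^*+\eps I))$. It remains to prove that $\bar J_n-\bar J_0\le o(h)$.

Fix $t\in[0,1)$. Put $k=\lfloor nt\rfloor$, $w=w_{k+1}$ and $\rho=w/n$, so that $\rho\ge\sigma$ and $\rho\to\rho_t:=\sigma e^{\alpha(1-t)}$. Let $S(s)=nS_{(k+1)/n}+sI$. Since $w_k-w_{k+1}=\alpha\rho$,
\[
\bar J_{k+1}-\bar J_k\le\frac1w\int_w^{2w}\big\{J(k+1,S(s))-J(k,S(s)+Q+\alpha\rho I)\big\}\,ds.
\]
We bound the integrand by the difference of \eqref{eq:unlab} and \eqref{eq:lab} at $D_s=D_{k,S(s)}$.

The term $\|\mu^\top\Delta\|^2$ needs care, because $\mu$ depends on the data. Choose $S_-$ with $(t,S_-)$ regular and $S_t\prec S_-\prec S_t+(\sigma/4)I$, and let $\mu_-=\E[U\mid D_{k,nS_-}]$. For $n$ large, uniformly in $t$, each $D_s$ with $s\ge w$ contains $D_{k,nS_-}$ and a further labeled sample $Y'$ of size $(\sigma n/2)I$. Comparing $\mu_-^\top\mu$ with the estimator $2\mu_-^\top Y'/(\sigma n)$ of $\mu_-^\top U$ gives
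\[
\E\|\mu_-^\top\Delta\|^2\le\E\|\mu_-^\top(U-\mu)\|^2\le2rB^2/(\sigma n).
\]
We also use
\[
\|\mu^\top\Delta\|^2\le2\|\mu-\mu_-\|^2\|\Delta\|^2+2\|\mu_-^\top\Delta\|^2,\qquad\|\Delta\|\,\|\Sigma_T\|\le\rho\|\Delta\|^2+\|\Sigma_T\|^2/\sigma.
\]
The terms $\kappa_T$ and $\|\Sigma_T\|^2$, and the increment of $a$, have bounded integrals by Lemma~\ref{lem:one}(ii) and \eqref{eq:tele}. Therefore
\begin{equation}\label{eq:step}
\bar J_{k+1}-\bar J_k\le\frac Cn+\frac1w\,\E\int_w^{2w}\Big(\omega_s-\frac{\alpha\rho}2\Big)\|\Delta\|^2ds,
\end{equation}
where $C$ does not depend on $t$, and
\[
\omega_s=\tfrac12\lambda_{\max}\{q(M_T)-Q\}+C_0\big(2\|\mu-\mu_-\|^2+\|\Delta\|^2+\rho\big).
\]

\emph{Step 5: the integrand is nonpositive with high probability.} Choose $S_+$ with $(t,S_+)$ regular and $S_t+3\rho_tI\prec S_+\prec S_t+4\rho_tI$. Let $\mu_+=\E[U\mid D_{k,nS_+},T]$. For large $n$, $D_{k,nS_+}$ contains every $D_s$ with $s\le2w$. By Proposition~\ref{prop:free}, in $L^1$,
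\[
\mu_+^\top\mu_+\to m(t,S_+),\qquad\mu_-^\top\mu_-\to m(t,S_-),\qquad\mu_-^\top\mu_+=\E[\mu_-^\top U\mid D_{k,nS_+},T]\to m(t,S_-).
\]
By Lemma~\ref{lem:char}, $M_Q\preceq m(t,S_-)\preceq m(t,S_+)\preceq M_Q+4C_1\rho_tI$. Hence $\zeta=\|\mu_+-\mu_-\|^2$ converges in $L^1$ to a constant that is at most $4rC_1\rho_t$. By Jensen's inequality,
\[
\|\mu-\mu_-\|^2\le\E[\zeta\mid D_s],\qquad\|\mu_T-\mu_-\|^2\le\E[\zeta\mid D_s,T],\qquad M_T\preceq\E[\mu_+^\top\mu_+\mid D_s,T].
\]
By Doob's maximal inequality, the three right sides converge in probability to their constant limits, uniformly in $s\in[w,2w]$. The map $q$ is monotone, and $q(M_Q+cI)\preceq Q+cI$ for $c\ge0$. So there is $C_2=C_2(r,B,C_1)$ such that
\[
\pi_n(t):=\PP\Big(\sup_{w\le s\le2w}\omega_s>C_2\rho\Big)\to0.
\]

Take $\alpha=2C_2$. Since $\omega_s$ is bounded, \eqref{eq:step}, \eqref{eq:V} and the Cauchy--Schwarz inequality give
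\[
\frac nh\big(\bar J_{\lfloor nt\rfloor+1}-\bar J_{\lfloor nt\rfloor}\big)\le C\big\{h^{-1}+\pi_n(t)^{1/2}\big\}.
\]
The right side is uniformly bounded and tends to $0$ for each $t$. The left side integrates over $t\in[0,1)$ to $(\bar J_n-\bar J_0)/h$. Fatou's lemma completes the proof.\qed

\section{Proof of Proposition~\ref{prop:emb}}\label{sec:emb}

For small $\delta>0$, let $D^-=D_{\lfloor(1-\delta)n\rfloor,0}$ and $D^+=D_{n,nS}$. By Lemma~\ref{lem:char} with $t_1=1+\delta$, we can choose $(1,S)$ regular so that $S\to0$ and $m(1,S)\to M^*$ as $\delta\to0$. Below, $\mu$, $M$ and $\Sigma$ refer to $D^+$. We write $\approx$ when a difference vanishes in $L^1$ as $n\to\infty$ and then $\delta\to0$. By Proposition~\ref{prop:free}, $\mu^\top U\approx M\approx M^*$ and $\Sigma\approx0$.

Let $\gamma(D)=\E\KL\{P_D\,\|\,N(0,I)\}$, the increment of $\Phi$ in $k$. It is nondecreasing along nested data, and $\gamma(D^+)-\gamma(D^-)=\E\KL(P_{D^+}\|P_{D^-})$. By monotonicity in $k$, for small $\eta>0$,
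\[
\limsup_n\{\gamma(D^+)-\gamma(D^-)\}\le\frac{\varphi(1+\eta,S)-\varphi(1,S)}\eta-\frac{\varphi(1-\delta,0)-\varphi(1-\delta-\eta,0)}\eta.
\]
The function $\varphi(t,0)=\max_{Q'}\{\psi(Q')-tK(Q'/t)\}$ is differentiable at $t=1$, because the maximizer there is unique. Letting $\delta\to0$ and then $\eta\to0$ gives $\KL(P_{D^+}\|P_{D^-})\approx0$.

Put $\Gamma^\pm=\E[UU^\top\mid D^\pm]$. For a unit vector $v$, the variable $(v^\top x)^2$ has mean $1+v^\top\Gamma^\pm v$ and a bounded second moment under $P_{D^\pm}$. The Cauchy--Schwarz inequality bounds the difference of the means by a constant times the Hellinger distance. Hence $\|\Gamma^+-\Gamma^-\|_{\rm op}^2\le C\KL(P_{D^+}\|P_{D^-})$. Both matrices have trace at most $B^2$, so in Frobenius norm
\begin{equation}\label{eq:gamma}
\Gamma^-\approx\Gamma^+=\mu\mu^\top+\Sigma\approx\mu\mu^\top.
\end{equation}
The data $(\hat X,\W)$ lie between $D^-$ and $D^+$. Thus $\E\|\E[UU^\top\mid\hat X,\W]\|^2\to\|M^*\|^2$, which is the first claim.

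For the second claim, by exchangeability it suffices to estimate $f^\top f'$ for two patients $x,x'$ outside $D^-$. Let $\Omega=\Gamma^-(I+\Gamma^-)^{-2}$. Given $(U,D^-)$, the estimator $x^\top\Omega x'$ has mean squared error
\[
r-2\tr(U^\top\Omega U)+\tr[\{\Omega(I+UU^\top)\}^2]\approx r-\|Q^*\|^2,
\]
because $\Omega\approx\mu(I+M)^{-2}\mu^\top$ by \eqref{eq:gamma}.

For the lower bound, enlarge the other $n-2$ patients to a data set $D^+$. If $U$ were equal to $\mu$, the least error would be $r-\|q(M)\|^2$. Let $U_1,U_2$ be independent posterior draws of $U-\mu$. Given $(D^+,f,f')$, the $\chi^2$ divergence of the law of $(x,x')$ from its law under $U=\mu$ is the posterior mean of
\[
\exp(f^\top U_1^\top U_2f+f'^\top U_1^\top U_2f')-1.
\]
This tends to $0$ in probability, since $U_1^\top U_2$ is bounded and has conditional mean square $\|\Sigma\|^2$. So the two joint laws merge in total variation. As $f^\top f'$ has a fixed law with finite variance, the two least errors differ by $o(1)$.\qed

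\section{Proofs of the synthesis results}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
The matrix $V$ is $\mathcal H$-measurable and has orthonormal columns. Given $\mathcal H_0$, the matrix $(I-GG^\top)Z_0$ is independent of $(F_0,G^\top Z_0)$. So $\tilde Z=(I-GG^\top)Z_0V+G\Xi_0$ is standard Gaussian given $\mathcal H$. Substituting $\hat X_0V=UR+Z_0V$ gives the stated form of the output.

Given $\mathcal H_0$, the rows of $(F_0,\xi)$ are independent Gaussian vectors with bounded covariance. Thus $F_0^\top\xi/b=A^\top+O_p(b^{-1/2})$ and $\xi^\top\xi/b=I+AA^\top+O_p(b^{-1/2})$, which gives the expansion of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syn}]
(a) The \emph{state} after round $i$ consists of $U$, $\W$, $\tilde Y_1,\dots,\tilde Y_i$, and the later blocks with their seed pieces and patient embeddings. In the \emph{ideal} state, the $\tilde Y_j$ are genuine labeled samples of size $b(Q^*+2\sigma I)$, and all components are independent given $U$. Contiguity is transitive and is preserved by applying a common Markov kernel. So it suffices to show that round $i$, started from the ideal state, produces a law contiguous to the next ideal state. This reduction accounts for the dependence of earlier outputs on block $i$.

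Since $N\sigma\ge4$ and $\sigma\le1/4$, the labeled data available for the pilot have size at least
\[
ibQ^*+\{2\sigma(N-1)-1\}bI\succeq ibQ^*+\tfrac32\sigma NbI\succeq nS^{(i)}
\]
for large $n$. Let $\mu$ be the posterior mean that defines $G$. Since $GG^\top\mu=\mu$, expanding $(GG^\top U-\mu)^\top(GG^\top U-\mu)\succeq0$ gives $A^\top A\succeq\mu^\top U+U^\top\mu-M$. By Proposition~\ref{prop:free} and Lemma~\ref{lem:char}(i) with $t_1=1$, the right side tends to $m(1-i/N,S^{(i)})\succeq M^*$.

Given $U$, the pilot is independent of block $i$ and of $Y_i'$. Hence $\hat A-A=O_p(n^{-1/2})$. Proposition~\ref{prop:block} then gives $\hat R-R=O_p(1)$ and $\|E\|=O_p(1)$. Also $\hat R\hat R^\top/b=q(\hat A^\top\hat A)\succeq Q^*-\sigma I$ with probability tending to one, and on that event the thinning in step 3 is possible.

If $E$ were zero, then on this event $\tilde Y_i$ would be a genuine sample, independent of the rest of the state given $U$. Conditionally on $\mathcal H$, the matrix $E$ only shifts the mean of $\tilde Z$. When $\|E\|\le c$, such a shift raises a probability $\pi$ to at most $e^{c^2/2}\pi^{1/2}$. This proves contiguity for round $i$. Finally, $Nb(Q^*+2\sigma I)\succeq nQ^*$ for large $n$.

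(b) In each round, let the advice be $\sqrt n(A-\hat A)$ and $R-\hat R$, rounded to a fixed finite grid. Use it to correct $\hat A$ and $\hat R$. The corrected matrices are $\mathcal H$-measurable, and $\hat R\hat R^\top/b$ changes by $o_p(1)$. Both differences are $O_p(1)$ in the ideal state. So for any $\eta'>0$, a large and fine enough grid makes $\|E\|\le\eta'$ with probability at least $1-\eta'$. Each round then contributes at most $2\eta'+o(1)$ in total variation. Take $\eta'=\eta/(3N)$.

(c) The proofs of (a) and (b) did not use uniqueness of the maximizer. Applied to $\lfloor t_1n\rfloor$ patients and any seed, they produce $Y_{nt_1Q}$, where $Q$ is a maximizer for $\varphi(t_1,0)$. Take $t_1=1-\delta$. Since $Q^*\succ0$, we have $t_1Q\succeq(1-\eps)Q^*$ for small $\delta$. It remains to make a seed from the other patients.

Let $G$ contain the top $r$ eigenvectors of the matrix $\Gamma^-$ of Section~\ref{sec:emb}, and let $\Gamma_r$ be its best rank-$r$ approximation. Then $B^2GG^\top\succeq\Gamma_r$, and $\Gamma_r\approx\mu\mu^\top$ by \eqref{eq:gamma}. Hence
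\[
B^2A^\top A\succeq U^\top\Gamma_rU\approx(M^*)^2\succ0.
\]
For small $\delta$ and large $n$, we therefore have $A^\top A\succeq cI$ with probability at least $1-\eta/4$.

Run Algorithm~\ref{alg:one} with this pilot on the patients outside $D^-$. Let the advice be $A$ and $R$, with entries truncated at $\pm n$ and rounded to multiples of $n^{-2}$. Then $\|E\|=o_p(1)$. Thinning gives a sample of size $c'nI$ for some $c'>0$. Jointly with $U$, $\W$ and the first $\lfloor t_1n\rfloor$ patients and their embeddings, it is within $\eta/2$ of a genuine seed in total variation. Now apply (b) with tolerance $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Two laws within total variation $\eta$ share a mixture component of weight $1-\eta$. The conditional entropy under a two-component mixture exceeds the average conditional entropy by an amount in $[0,\log2]$. So if $\tilde Y$ approximates $Y$ as in Theorem~\ref{thm:syn}(b) or (c), then
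\begin{equation}\label{eq:fannes}
I(T;\tilde Y)\ge I(T;Y)-\eta h-\log2.
\end{equation}
By data processing, $I(T;\tilde Y)$ exceeds the information in the input data by at most the entropy of the advice. That entropy is $O(1)$ in (b) and $O(\log n)$ in (c). Since $\eta$ is arbitrary, both claims follow.
\end{proof}

\section{Proofs of the corollaries and of Remark~\ref{rem:sharp}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Suppose $D'$ determines $D$. At question $l$, an analyst holding $D$ can resample $D'$ given $(\W,D,T_1,\dots,T_{l-1})$ and act on the resampled data. By Pinsker's inequality and the chain rule,
\begin{equation}\label{eq:pinsker}
0\le\mathcal R(D)-\mathcal R(D')\le\{I(T;D'\mid D)/(2L)\}^{1/2}.
\end{equation}
Let $\nu(\eps)$ be the limit superior in \eqref{eq:cont}, and put $Y^-=Y_{(1-\eps)nQ^*}$. For the first claim, let $D=(\hat X,Y_{\sigma nI})$ with $\sigma$ small enough for Theorem~\ref{thm:main}(a). For the second, let $D=\hat X$. By Theorem~\ref{thm:syn}, synthesize $\tilde Y$ within total variation $\eta$ of $Y^-$. Let $D^\sharp$ consist of $D$, the internal randomness and the advice, so that $D^\sharp$ determines $\tilde Y$. Then $I(T;D^\sharp\mid D)=o(L)$. By Theorem~\ref{thm:main}(a) and \eqref{eq:fannes},
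\[
I(T;D^\sharp\mid\tilde Y)=I(T;D^\sharp)-I(T;\tilde Y)\le\{\nu(\eps)+C\eta+o(1)\}L.
\]
Also $|\mathcal R(\tilde Y)-\mathcal R(Y^-)|\le\eta$ and $I(T;Y_{nQ^*}\mid Y^-)\le\{\nu(\eps)+o(1)\}L$. Apply \eqref{eq:pinsker} three times, and let $\eta$ and $\eps$ tend to $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Here $h=\log\binom{p'}k=(1+o(1))k\log(p'/k)$, so $1\ll h\ll n$. The new rows have squared norm $O(h/n)$ in total. They change $\log\Lambda_{nS}$ by $O_p(h)$, so $\psi$ and $Q^*$ are unchanged. Put $\tau=\beta^\top Q^*\beta$.

Suppose $\tau>1$. Project each new row of $Y_{nQ^*}$ on $\beta$ and standardize. The result has mean $\{2\tau\log(p'/k)\}^{1/2}$ on $T$ and mean $0$ elsewhere. Thresholding at $\{2\tau'\log(p'/k)\}^{1/2}$, with $1<\tau'<\tau$, makes $o(k)$ errors in expectation. Theorem~\ref{thm:syn}(a) transfers this to $\tilde Y$, with $o_p(k)$ errors.

Suppose $\tau<1$. Bounding the information by the divergence from pure noise gives $I(T;Y_{n(Q^*+\eps I)})\le(\tau+\eps\|\beta\|^2)k\log(p'/k)$. By Theorem~\ref{thm:main}(a), the cohort and a small seed carry information at most $(1-c)h$ for some $c>0$. The number of sets within $o(k)$ errors of a given set is $e^{o(h)}$, so Fano's inequality rules out recovery.
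\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
For a single bit, take $p=r=1$, no knowledge, and $U=\sqrt\theta(1+T/\sqrt n)$ with $T$ uniform on $\{\pm1\}$. Then $\psi(S)=\theta S/2$ and $Q^*=\theta/(1+\theta)$. By local asymptotic normality, each experiment converges to an observation $T\sqrt{\mathcal I}+N(0,1)$. For $Y_{nQ^*}$ we have $\mathcal I=\theta^2/(1+\theta)$, and for $\hat X$ we have $\mathcal I=2\theta^2/(1+\theta)^2$. So for small $\eps$, part (a) fails when $\theta<1$ and part (b) fails when $\theta>1$.

For $h\asymp n$, take $r=1$, $p=n$, no knowledge, and $U\sim N(0,\theta I/n)$ conditioned on $\|U\|\le1$, where $\theta<1$. Then $\psi(S)=H(\theta S)$ and $Q^*=0$. By Proposition~\ref{prop:free},
\[
I(U;\hat X)=n\,\E H(\|U\|^2)-\Phi(n,0)=nH(\theta)+o(n).
\]
Let $T$ be the point nearest to $U$ in a minimal $\eta$-net of the unit ball, where $\eta^2=H(\theta)$. Then $h\asymp n$ and $I(U;\hat X\mid T)\le n\eta^2/2$, so $I(T;\hat X)\ge nH(\theta)/2-o(n)$. On the other hand, $I(T;Y_{\eps n})\le\eps n/2$. So (a) fails for small $\eps$.
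\end{proof}

\end{document}
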